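# Uniqueness of M-estimators of location on Riemannian manifolds from one cosine inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Jung proved that M-estimators of location on a complete Riemannian manifold exist, and that they are unique for convex losses when the data lie in a ball of explicit radius. We give a short proof of these results, with the same hypotheses and radii. Given two distinct minimizers, we construct a third point whose loss at every data point is at most the average of their losses. The construction, and the confinement of minimizers to the ball, both follow from one classical inequality for the cosine of the distance along a geodesic. The risk function is never differentiated.

## 1. Introduction

The center of manifold-valued data is usually defined by minimizing an average loss. The squared distance gives the Fréchet mean, and more slowly growing losses give robust alternatives such as the Huber mean [7].

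**Definition 1.** For a Borel probability measure $\mathbb P_X$ on a metric space $(M,d)$ and a loss $\rho$, put
$$F(m)=\int\rho\{d(x,m)\}\,d\mathbb P_X(x),\qquad E=\operatorname*{arg\,min}_{m\in M}F(m).$$
We call $F$ the *risk* and $E$ the *population M-functional*. When $\mathbb P_X$ is the empirical measure of $x_1,\dots,x_n$, the set $E$ is written $E_n$ and is called the *sample M-estimator set*.

Building on work of Karcher [4], Kendall [5] and Afsari [1], Lee and Jung [6] gave conditions on $\rho$ and $\mathbb P_X$ under which $E$ is a single point. There are two difficulties. The minimum is taken over all of $M$, and in positive curvature $F$ need not be convex even on the ball containing the data. The proof in [6] handles the first with the reflection argument of [1]. For the second, it shows that the Hessian of $F$ is positive at each critical point and then applies the Poincaré–Hopf theorem.

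Proofs without an index theorem are known for the squared loss in CAT(1) spaces. Yokota [10] uses a convex function due to Kendall. Boukhateb, Brunel and Stromme [2, Theorems 4.3 and 4.4] give a more geometric version, and Schötz [9, Appendix A] has related estimates. The arguments of [2, 9] differentiate the risk by the first variation formula and combine the first-order condition with angle comparison. They also yield variance inequalities, which we do not seek. For the particular loss $1-\cos t$, Espínola and Tingley [3, Proposition 7.1] obtain uniqueness from the CAT(0) geometry of the Euclidean cone.

Our argument is easiest to see on an open hemisphere with pole $p$, where $\cos d(x,m)=\langle x,m\rangle$. Given $m_0\ne m_1$, move the midpoint of the chord between them in the direction of the vector $p$ until it meets the sphere at a point $z$. Then
$$\langle x,z\rangle>\tfrac12\langle x,m_0\rangle+\tfrac12\langle x,m_1\rangle$$
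for all $x$ in the hemisphere at once. If the loss is a decreasing convex function of $\cos d$, then $m_0$ and $m_1$ cannot both be minimizers. We show that $z$ can be constructed intrinsically on a manifold, so that no angles, first-order conditions or Hessians of $F$ are needed.

## 2. Existence and uniqueness of M-functionals

Let $M$ be a connected, complete, separable Riemannian manifold with distance $d$ and injectivity radius $r_{\rm inj}$. Its sectional curvatures are at most $\Delta<\infty$, and we read $1/\sqrt\Delta$ as $\infty$ when $\Delta\le0$. Open balls are written $B_r(p)$. The hypotheses and numbered results of this section are those of [6].

- **(C1)** The loss $\rho:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, with $\rho(0)=0$ and $\rho\not\equiv0$.
- **(A1)** $F$ is finite everywhere on $M$.

**Proposition 1.** *Under (C1) and (A1), there is a compact set $K$ such that $\inf_KF=\inf_MF$ and, unless $K=M$, $\inf_KF<\inf_{M\setminus K}F$.*

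**Theorem 1 (Existence).** *Under (C1) and (A1), $E\ne\emptyset$.*

These are proved in Appendices A and B. Empirical measures always satisfy (A1), which gives the sample version.

**Corollary 1.** *Under (C1), $E_n\neq\emptyset$ for every sample.*

Uniqueness requires one of two convexity conditions on the loss, together with a condition on the support.

- **(C2)** On $(0,\infty)$, the derivative $\rho'$ is positive and non-decreasing. Outside a countable set, $\rho''$ exists and is non-negative.
- **(C3)** $\rho\in C^2[0,\infty)$, $\rho'(0)=0$, and $\rho''$ is positive and non-decreasing on $(0,\infty)$.
- **(A2)** For some $p\in M$, $\operatorname{supp}(\mathbb P_X)\subset B_{r_0}(p)$, where
$$r_0=\begin{cases}\frac12\min\{\pi/(2\sqrt\Delta),\,r_{\rm inj}\}&\text{under (C2)},\\[2pt] \frac12\min\{\pi/\sqrt\Delta,\,r_{\rm inj}\}&\text{under (C3)}.\end{cases}$$

The value $r_0=\infty$ is allowed, and the support may then be unbounded.

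**Theorem 2 (Uniqueness).** *Assume (C1) and (A1). Then $E$ is a single point in each of the following cases:*

*(a) (C2) and (A2) hold, and no single geodesic contains $\operatorname{supp}(\mathbb P_X)$;*

*(b) (C3) and (A2) hold.*

The proof is in Appendix C. Applying the theorem to an empirical measure gives the following.

**Corollary 2.** *Assume (C1), and let $x_1,\dots,x_n$ lie in an open ball of the radius $r_0$ given in (A2). Then $E_n$ is a single point if (C3) holds, or if (C2) holds and no single geodesic contains the sample.*

**Remark 1.**

(a) Several ingredients are known. Lemmas 1 and 2 below are classical comparison facts; see [2, Propositions 2.4 and 2.10] for the CAT(1) versions. Lemma 3 is Afsari's reflection [1, Section 2.2.1], for which we give a short derivation from Lemma 1. Writing the loss as a function of $\cos d$ is also a known device [2, 9]. The step we have not met in earlier work is Lemma 4, which takes the place of the critical-point and first-order arguments.

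(b) The proof covers some non-convex losses. Suppose that (C1) holds and $\operatorname{supp}(\mathbb P_X)\subset B_r(p)$ for a finite $r\le\frac12\min\{\pi/\sqrt\Delta,r_{\rm inj}\}$. Then $E$ is a single point whenever
$$t\mapsto \rho'(t)\big/\sin\{\pi t/(2r)\}\quad\text{is positive and non-decreasing on }(0,2r).\tag{1}$$
This is verified at the end of Appendix C. An example is Tukey's biweight, $\rho'(t)=t(1-t^2/c^2)_+^2$, with $c\ge3r$. Indeed, $1/u-\cot u\ge u/3$ on $(0,\pi)$, so the logarithmic derivative of the function in (1) is at least $\pi^2t/(12r^2)-4t/(5r^2)>0$.

## 3. Conclusion

The results of [6] need only Fatou's lemma, the Hopf–Rinow theorem and the Hessian comparison for the distance from one point. The geometry is separate from the statistics: the competing points are built without reference to $\rho$ or $\mathbb P_X$, and the risk enters only when a pointwise inequality is integrated.

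## Appendix A. Proof of Proposition 1

Let $U=\sup\rho\in(0,\infty]$ and fix $q\in\operatorname{supp}(\mathbb P_X)$. Then $F(q)<U$. For $U=\infty$ this is (A1). For $U<\infty$ it holds because $\rho\{d(\cdot,q)\}<U$ on a neighborhood of $q$, and that neighborhood has positive mass.

By Fatou's lemma, $F$ is lower semicontinuous, and $\liminf_j F(m_j)\ge U$ whenever $d(q,m_j)\to\infty$. Choose $\alpha\in(F(q),U)$. Then $K=\{F\le\alpha\}$ is closed and bounded, hence compact by the Hopf–Rinow theorem. Outside $K$ we have $F>\alpha>F(q)\ge\inf_KF$, which gives both assertions. ∎

## Appendix B. Proof of Theorem 1

The lower semicontinuous function $F$ attains its infimum on the non-empty compact set $K$, and this infimum equals $\inf_MF$. ∎

## Appendix C. Auxiliary lemmas and a proof of Theorem 2

Geodesics have unit speed. We use the Hessian comparison theorem [8, Theorem 11.7] in the following form. If $\Delta\le1$ and $f=d(x,\cdot)$, then on the set $\{0<f<\min(\pi,r_{\rm inj})\}$ the function $f$ is smooth and
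$$\operatorname{Hess}f\ge(\cot f)\,(g-df\otimes df),\tag{2}$$
where $g$ is the Riemannian metric.

Multiplying all distances by $s>0$ multiplies $r_{\rm inj}$, $1/\sqrt\Delta$ and $r_0$ by $s$. If we also replace $\rho(t)$ by $\rho(t/s)$, then $F$ and all hypotheses are unchanged. We use this freedom to arrange
$$\Delta\le1,\qquad 0<2r\le\min\{\pi,r_{\rm inj}\}.\tag{N}$$
Specifically, (N) holds in each of these situations:

- a finite radius $r\le\frac12\min\{\pi/\sqrt\Delta,r_{\rm inj}\}$ is rescaled to $\pi/2$;
- a finite radius $r\le\frac12\min\{\pi/(2\sqrt\Delta),r_{\rm inj}\}$ is rescaled to $\pi/4$.

**Lemma 1 (Cosine inequality).** *Assume (N). Let $\gamma:[0,\ell]\to B_{2r}(x)$ be a geodesic with $0<\ell<\pi$. Then, for $0\le t\le\ell$,*
$$\sin\ell\,\cos d(x,\gamma(t))\ \ge\ \sin(\ell-t)\cos d(x,\gamma(0))+\sin t\,\cos d(x,\gamma(\ell)).\tag{3}$$
*The requirement that $\gamma$ lie in $B_{2r}(x)$ is met whenever $d(x,\gamma(0))+\ell+d(x,\gamma(\ell))<4r$.*

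*Proof.* Put $u(t)=\cos d(x,\gamma(t))$. This function is smooth, since $\cos d(x,\cdot)$ equals $\cos|v|$ in normal coordinates at $x$. By (2) and the chain rule, $w:=u''+u\le0$ where $\gamma(t)\neq x$, and hence everywhere by continuity. Integration by parts gives
$$\sin(\ell-t)u(0)+\sin t\,u(\ell)-\sin\ell\,u(t)=\sin(\ell-t)\int_0^tw(s)\sin s\,ds+\sin t\int_t^\ell w(s)\sin(\ell-s)\,ds.$$
The right side is non-positive, which proves (3). The last assertion follows from the triangle inequality $2d(x,\gamma(t))\le d(x,\gamma(0))+\ell+d(x,\gamma(\ell))$. ∎

**Lemma 2 (Midpoint).** *Assume (N). Let $\gamma$ be a minimizing geodesic of length $\ell>0$ joining $m_0,m_1\in B_r(p)$, and let $m$ be its midpoint. Then $\gamma$ lies in $B_r(p)$, and for every $x\in B_r(p)$,*
$$\cos(\ell/2)\cos d(x,m)\ge\tfrac12\{\cos d(x,m_0)+\cos d(x,m_1)\}.\tag{4}$$

*Proof.* We have $\ell<2r\le\pi$ and $d(p,m_0)+\ell+d(p,m_1)<4r$, so (3) applies with $x=p$. Since $\cos d(p,m_i)>\cos r\ge0$ and $\sin(\ell-t)+\sin t\ge\sin\ell$, it gives $\cos d(p,\gamma(t))>\cos r$. As $d(p,\gamma(t))<\pi$, this shows that $\gamma$ lies in $B_r(p)$. Hence $\gamma$ lies in $B_{2r}(x)$ for every $x\in B_r(p)$, and (3) at $t=\ell/2$ is (4). ∎

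The next two lemmas apply (3) to a geodesic issuing from the center $p$. In both, we discard the term containing $\cos d(x,p)$, which is positive.

**Lemma 3 (Reflection).** *Let $0<r\le\frac12\min\{\pi/\sqrt\Delta,r_{\rm inj}\}$ be finite, and let $d(p,m)>r$. There is $z\in B_r(p)$ such that $d(x,z)<d(x,m)$ for all $x\in B_r(p)$.*

*Proof.* Rescale so that $r=\pi/2$, and put $L=d(p,m)$. If $L\ge\pi$, take $z=p$, since $d(x,p)<\pi/2<d(x,m)$.

Otherwise, let $\sigma$ be a minimizing geodesic from $p$ to $m$, and put $z=\sigma(\pi-L)\in B_r(p)$. Suppose that $d(x,m)\le d(x,z)$ for some $x\in B_r(p)$. Then
$$d(x,m)\le d(x,z)<\tfrac\pi2+(\pi-L)<\pi,\tag{5}$$
so $d(x,p)+L+d(x,m)<2\pi$. Thus (3) applies to $\sigma$. At $t=\pi-L$ it reads
$$\sin L\cos d(x,z)\ge\sin(2L-\pi)\cos d(x,p)+\sin L\cos d(x,m)>\sin L\cos d(x,m).$$
This contradicts (5), because cosine decreases on $[0,\pi]$. ∎

**Lemma 4 (Shifted midpoint).** *Assume (N) with $r=\pi/2$. For distinct $m_0,m_1\in B_r(p)$, there is $z\in B_r(p)$ such that*
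$$\cos d(x,z)>\tfrac12\{\cos d(x,m_0)+\cos d(x,m_1)\}\qquad\text{for all }x\in B_r(p).\tag{6}$$

*Proof.* Take $m$ and $\ell$ as in Lemma 2, and put $\lambda=\cos(\ell/2)\in(0,1)$ and $L=d(p,m)<\pi/2$. By (4), it suffices to find $z\in B_r(p)$ with $\cos d(x,z)>\lambda\cos d(x,m)$ for all $x\in B_r(p)$.

If $L=0$, take $z=p$, since $\cos d(x,p)>0$. Otherwise, let $\sigma$ be a minimizing geodesic from $p$ to $m$. Choose $t\in(0,L)$ with $\sin t=\lambda\sin L$, and put $z=\sigma(t)$. Since $\sigma$ lies in $B_r(p)\subset B_{2r}(x)$, inequality (3) gives
$$\sin L\cos d(x,z)\ge\sin(L-t)\cos d(x,p)+\lambda\sin L\cos d(x,m)>\lambda\sin L\cos d(x,m).\qquad∎$$

**Proof of Theorem 2.** Under either (C2) or (C3), $\rho$ is convex and strictly increasing. Write $B=B_{r_0}(p)$.

We first show that $E\subset B$. This is trivial if $r_0=\infty$. Otherwise the support is compact, so it lies in $B_r(p)$ for some $r<r_0$. If $d(p,m)>r$, then Lemma 3 provides a point $z$ with $F(z)<F(m)$. Hence $E\subset B$.

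By Theorem 1, $E$ is non-empty. Suppose that it contains distinct points $m_0$ and $m_1$. Join them by a minimizing geodesic $\gamma$ of length $\ell$, with midpoint $m$. For $x\in B$, write $a_i=d(x,m_i)$, so that $|a_0-a_1|\le\ell$.

**Case I: part (a), or part (b) with $r_0=\infty$.** We claim that for every $x\in B$,
$$d(x,m)\le\tfrac12(a_0+a_1),\quad\text{with equality only if }|a_0-a_1|=\ell.\tag{7}$$
Put $r=r_0$ if $r_0$ is finite. Otherwise choose any finite $r$ with $x,m_0,m_1\in B_r(p)$. The claim is scale invariant, so we may assume (N) with $r=\pi/4$. Then $a_0$, $a_1$, $\ell$ and $d(x,m)$ are all less than $\pi/2$, and (4) gives
$$\cos\frac\ell2\,\cos d(x,m)\ \ge\ \cos\frac{a_0-a_1}2\,\cos\frac{a_0+a_1}2\ \ge\ \cos\frac\ell2\,\cos\frac{a_0+a_1}2 .$$
The last inequality is strict unless $|a_0-a_1|=\ell$. This proves (7).

In the original scale, we therefore have
$$\rho\{d(x,m)\}\le\rho\Big(\frac{a_0+a_1}2\Big)\le\frac{\rho(a_0)+\rho(a_1)}2 .$$
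The right side integrates to the finite value $\min F$, so both inequalities are equalities for $\mathbb P_X$-almost every $x$. By (7), the first equality forces $|a_0-a_1|=\ell$.

Under (C3), $\rho$ is strictly convex, so the second equality forces $a_0=a_1$. This contradicts $\ell>0$.

In part (a), the identity $|a_0-a_1|=\ell$ extends by continuity to every $x$ in the support. If $a_1=a_0+\ell$, then a minimizing geodesic from $x$ to $m_0$ followed by $\gamma$ is minimizing, and so has no corner. Thus $x$ lies on the extension of $\gamma$. The same holds if $a_0=a_1+\ell$. The support therefore lies on one geodesic, contrary to hypothesis.

(The contradiction persists if "geodesic" in (a) is taken to mean a minimizing one. By Lemma 2, the support lies on the arc of the extension that contains $\gamma$ and stays in $B$. This arc is minimizing, because geodesic segments of length at most $2r_0\le r_{\rm inj}$ minimize, while points of $B$ are less than $2r_0$ apart.)

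**Case II: part (b) with $r_0<\infty$.** Rescale so that $r_0=\pi/2$. By (C3), $\rho'$ is convex with $\rho'(0)=0$, so $\rho'(t)/t$ is positive and non-decreasing. Since $t/\sin t$ increases on $(0,\pi)$, the ratio $\rho'(t)/\sin t$ is positive and non-decreasing there.

Define $\phi(s)=\rho(\arccos s)$ on $(-1,1]$. Then $\phi'(\cos t)=-\rho'(t)/\sin t$, so $\phi$ is strictly decreasing and convex. Let $z$ be the point given by Lemma 4. For every $x\in B$, inequality (6) yields
$$\rho\{d(x,z)\}=\phi\{\cos d(x,z)\}<\phi\Big(\frac{\cos a_0+\cos a_1}2\Big)\le\frac{\rho(a_0)+\rho(a_1)}2 .$$
Integrating gives $F(z)<\min F$, a contradiction. ∎

**Proof of Remark 1(b).** The support is bounded, so (A1) holds and $E\ne\emptyset$. By (1) and (C1), $\rho$ is strictly increasing on $[0,2r]$ and non-decreasing afterwards. Choose $r'<r$ such that the support lies in $B_{r'}(p)$. For $d(p,m)>r'$, Lemma 3 gives a point $z$ with $d(x,z)<\min\{2r,d(x,m)\}$ on the support, so $F(z)<F(m)$. Hence $E\subset B_r(p)$. After rescaling to $r=\pi/2$, condition (1) is exactly the property of $\rho$ used in Case II, and that argument applies unchanged. ∎

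## References

[1] Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* **139**, 655–673.

[2] Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026). Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

[3] Espínola García, R. and Tingley, D. (2026). Uniformly Lipschitzian mappings on CAT($\kappa$) spaces via the Euclidean cone. arXiv:2612.17037.

[4] Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* **30**, 509–541.

[5] Kendall, W. S. (1990). Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. *Proc. London Math. Soc. (3)* **61**, 371–406.

[6] Lee, J. and Jung, S. (2025). General M-estimators of location on Riemannian manifolds: existence and uniqueness. arXiv:2508.16149.

[7] Lee, J. and Jung, S. (2026). Huber means on Riemannian manifolds. *J. R. Stat. Soc. Ser. B* **88**, 444–463.

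[8] Lee, J. M. (2018). *Introduction to Riemannian Manifolds*, 2nd ed. Springer.

[9] Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

[10] Yokota, T. (2016). Convex functions and barycenter on CAT(1)-spaces of small radii. *J. Math. Soc. Japan* **68**, 1297–1323.
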